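\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{No Other Flavors: Only Steepest Descent Keeps a Margin\\ in Homogeneous Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Steepest descent in any norm is known to increase a normalized margin of a homogeneous network once the training loss is small. We prove a converse. For every memoryless, odd, scale-free descent rule in dimension at least four that is not steepest descent in some norm, we construct: (a) a homogeneous network on which, from an open set of initializations, the loss tends to zero while the normalized margin tends to zero in every norm, and (b) finite piecewise linear networks on which the margin drops by a factor exponential in their size. Both rates are optimal up to the constants in the exponents. The results apply to Muon with any fixed number of its Newton--Schulz iterations and no stability constant, also with momentum and a finite step size.
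\end{abstract}

\section{Introduction}

A homogeneous network that classifies its training set correctly can drive the loss to zero by scaling up its weights. The loss therefore says little about the classifier that training produces, and the theory of implicit bias studies the margin of the \emph{normalized} weights. Its basic fact is that a soft version of this margin does not decrease in the late phase of training. \citet{LL20} proved this for gradient flow. \citet{TGKV} proved it for steepest flow in an arbitrary norm, and deduced that all limit directions are KKT points of the margin maximization problem for that norm.

Much of the interest in the second result comes from algorithms that resemble steepest descent without being instances of it. Adam \citep{KB15} resembles sign descent, while Shampoo \citep{GKS18} and Muon \citep{J24} resemble spectral descent \citep{BN24}. One would hope that an update close to a steepest direction inherits an approximate version of the theory. In linear models it does: any update that makes a uniformly acute angle with the negative gradient attains a constant fraction of the optimal margin (Remark~\ref{rem:linear}).

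We show that this hope fails for non-linear networks. Consider a weak consequence of the theory that mentions no particular norm: \emph{the normalized margin does not tend to zero}. Among memoryless scale-free algorithms, this property already characterizes steepest descent.

\textbf{Our contributions.} We study update rules that map the direction of the gradient to a descent direction. The main result does not assume that this map is continuous.

We prove that every such rule in dimension $p\ge4$ is either steepest descent in some norm, or loses its entire margin on some homogeneous network (Theorem~\ref{thm:main}). The example has one training point and an open set of initializations. Its margin decays like a power of the parameter norm, and no faster decay is possible (Proposition~\ref{prop:upper}). Thus the class of algorithms in \citet{TGKV} cannot be enlarged within this family, even if their conclusions are weakened to positivity of the limiting margin (Corollary~\ref{cor:equiv}).

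That network has infinitely many linear pieces. For finite piecewise linear networks with one training point, we show that the worst-case drop of the margin is exponential in the size of the network, with matching upper and lower bounds (Theorem~\ref{thm:finite}). For Lipschitz rules the collapse survives momentum and finite step sizes (Theorem~\ref{thm:momentum}), and under a differential condition it occurs on a $C^\infty$ network (Theorem~\ref{thm:smooth}).

In Section~\ref{sec:examples} we apply these results to Muon with Newton--Schulz orthogonalization, and to scale-free smoothings of sign descent and Shampoo. The collapse occurs however accurate the approximation to steepest descent is.

\subsection{Related Work}

For linear models, margin maximization was established for gradient descent by \citet{S18}, for steepest descent by \citet{G18}, and for exactly orthogonalized Muon by \citet{FST25}. For homogeneous networks, \citet{LL20} and \citet{JT20} treat gradient flow, and \citet{TGKV} treat all norms. \citet{GV26} extend the KKT conclusion to momentum methods on smooth networks by showing that they are asymptotically steepest. They assume that the direction converges and has a positive limiting margin.

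The closest negative results concern linear models. \citet{WMZ26} show that Muon with finitely many Newton--Schulz iterations maximizes the Frobenius margin if it has a fixed stability constant. Without that constant, they show that it can miss both the Frobenius and the spectral max-margin directions. Proposition~3 of \citet{Row26} compares two gradients to show that a row-normalized spectral update is not steepest in any norm, which excludes an exact max-margin characterization of it. These results concern particular algorithms and exact optimality, and the margin in their examples stays bounded away from zero. Ours covers all rules at once and excludes every approximation ratio. \citet{SAOR25} analyze inexact Muon updates for loss minimization, where inexactness costs only a constant factor.

Our starting point comes from economics. If gradients are read as prices and updates as demands, Lemma~\ref{lem:pump} is a signed version of the homothetic axiom of revealed preference \citep{V83}. Its proof is the chain construction of \citet{R66}. The differential condition in Theorem~\ref{thm:smooth} is the classical failure of integrability behind Ville cycles \citep{HR79}, and spiral landscapes are a familiar source of counterexamples for descent methods \citep{AMA05}. The new step is to turn one bad cycle of an arbitrary rule into a single Lipschitz network that makes the rule repeat the cycle forever, and stably.

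\section{Background}

\paragraph{Learning Setup.} We write $|\cdot|$ for the Euclidean norm and $\hat\theta=\theta/|\theta|$. A network $f(x;\theta)$ with $\theta\in\R^p$ is trained on examples $(x_i,y_i)_{i\le m}$, $y_i=\pm1$, with the loss $\cL(\theta)=\sum_i e^{-y_if(x_i;\theta)}$. If $f$ is homogeneous of degree $L$, its normalized margin is
\[
\gamma(\theta)=\frac{\min_i y_if(x_i;\theta)}{|\theta|^L}.
\]
Normalizing by another norm changes $\gamma$ by a bounded factor, so the statement $\gamma\to0$ does not depend on the norm. We put $F=\log(1/\cL)$, which is at most $\min_iy_if(x_i;\theta)$. The \emph{soft margin} for a norm $\|\cdot\|$ is $F/\|\theta\|^L$.

\paragraph{Algorithms.} A \emph{rule} is a map $V:\R^p\to\R^p$ such that, for some $c>0$:
\begin{enumerate}[label=(R\arabic*)]
\item $V(sg)=\operatorname{sign}(s)V(g)$ for all $s\in\R$ and all $g$;
\item $|V(g)|\le1$ and $\ip{g}{V(g)}\ge c|g|$ for all $g$.
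\end{enumerate}
The bound $|V|\le 1$ only fixes the unit of time. A rule is \emph{steepest} if there is a norm $\|\cdot\|$, with dual $\|\cdot\|_\star$, such that $\ip{g}{V(g)}=\|g\|_\star\|V(g)\|$ for all $g$. A \emph{trajectory} is a locally absolutely continuous curve $(\theta_t)_{t\ge0}$ with
\begin{equation}\label{eq:flow}
\dot\theta_t\in\{V(-h):h\in\partial\cL(\theta_t)\}\qquad\text{for almost every }t,
\end{equation}
where $\partial$ is the Clarke subdifferential.

\paragraph{Assumptions \& Technical Points.} We use the assumptions of \citet{TGKV}.
\begin{enumerate}[label=(A\arabic*)]
\item Each $f(x_i;\cdot)$ is locally Lipschitz and admits a chain rule. That is, along any locally absolutely continuous curve and for almost every $t$, $\frac{d}{dt}f(x_i;\theta_t)=\ip{h}{\dot\theta_t}$ for all $h\in\partial f(x_i;\theta_t)$.
\item Each $f(x_i;\cdot)$ is positively homogeneous of degree $L\ge1$.
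\item $\cL(\theta_{t_0})<1$ at some time $t_0$.
\end{enumerate}
Piecewise linear functions, by which we mean continuous ones with finitely many pieces, satisfy (A1) \citep{D20}.

We call a trajectory \emph{regular} if $\cL$ is $C^1$ near $\theta_t$ for almost every $t$. Our positive results hold for all trajectories. The trajectories in our counterexamples are regular, so they do not exploit a choice of subgradient.

\section{Theory}

We first bound how fast a rule can lose margin. We then identify the obstruction to being steepest and use it to attain that bound.

\subsection{The Margin Decays at Most Polynomially}

The following is the argument for Theorem~3.1 of \citet{TGKV}, with an error term.

\begin{proposition}\label{prop:upper}
Assume (A1)--(A3). Along every trajectory of a rule $V$, we have $\cL(\theta_t)\to0$ and $|\theta_t|\to\infty$. Suppose that, for some norm and some $\delta\in[0,1)$,
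\[
\ip{g}{V(g)}\ge(1-\delta)\|g\|_\star\|V(g)\|\qquad\text{for all }g.
\]
Then $F(\theta_t)/\|\theta_t\|^{(1-\delta)L}$ is non-decreasing for $t\ge t_0$, and so $\gamma(\theta_t)=\Omega(|\theta_t|^{-\delta L})$.
\end{proposition}

\begin{proof}
For almost every $t$ there is $h\in\partial F(\theta_t)$ with $\dot\theta=V(h)$ and $\dot F=\ip{h}{\dot\theta}\ge0$. Hence $F>0$ after $t_0$. The vector $h$ is a convex combination of subgradients of the functions $y_if(x_i;\cdot)$, so Euler's identity gives $\ip{h}{\theta}\ge LF$. It follows that $\dot F\ge c|h|\ge cLF/(|\theta_0|+t)$. Thus $F\to\infty$, and so $|\theta_t|\to\infty$. Also,
\[
\frac{\dot F}{F}\ge(1-\delta)\frac{\|h\|_\star\|\dot\theta\|}{F}\ge(1-\delta)L\frac{\|\dot\theta\|}{\|\theta\|}\ge(1-\delta)L\frac{d}{dt}\log\|\theta\|.\qedhere
\]
\end{proof}

Every rule satisfies the hypothesis with the Euclidean norm and $\delta=1-c$. Steepest rules satisfy it with $\delta=0$.

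\begin{remark}\label{rem:linear}
For a linear model with optimal margin $\gamma^*$, the vector $h$ is a convex combination of the $y_ix_i$, so $|h|\ge\gamma^*$. Then $\dot F\ge c\gamma^*$ and $\liminf_t\gamma(\theta_t)\ge c\gamma^*$. The margin can therefore collapse only in a non-linear model.
\end{remark}

\subsection{A Rule That Is Not Steepest Has a Pump}

\begin{definition}[Pump]
A \emph{pump} is a cyclic sequence of unit vectors $g^1,\dots,g^k$, with indices modulo $k$, such that $\ip{g^i}{V(g^{i-1})}>0$ for all $i$ and
\[
\rho:=\prod_{i=1}^k\frac{\ip{g^i}{V(g^i)}}{\ip{g^i}{V(g^{i-1})}}<1 .
\]
\end{definition}

To see the meaning of $\rho$, suppose that $\theta$ points along $V(g^{i-1})$ and that the network is a multiple of $\ip{g^i}{\theta}$ along the path ahead. The flow moves in a straight line, and after a long time $\theta$ points almost along $V(g^i)$. Suppose the network then changes continuously to a multiple of $\ip{g^{i+1}}{\theta}$, and so on. After one round the direction is almost back where it started, and the normalized margin has been multiplied by about $\rho$.

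\begin{lemma}\label{lem:pump}
A rule is steepest if and only if it has no pump.
\end{lemma}

\begin{proof}
For a steepest rule, the product of the numerators in $\rho$ is $\prod_i\|g^i\|_\star\|V(g^i)\|$. The product of the denominators is at most this number, so $\rho\ge1$.

Now suppose there is no pump. For non-zero $g,g'$ put $\psi(g,g')=|\ip{g'}{V(g)}|/\ip{g}{V(g)}$. The \emph{weight} of a chain of non-zero vectors is the product of $\psi$ over its consecutive pairs.

Every closed chain has weight at most $1$. Indeed, rescaling a vector of a closed chain by a non-zero number does not change the weight. If a closed chain through $g^1,\dots,g^k$ has weight above $1$, we may thus assume that the $g^i$ are unit vectors with $\ip{g^i}{V(g^{i-1})}>0$ for $2\le i\le k$. Depending on the sign of $\ip{g^1}{V(g^k)}$, either $(g^1,\dots,g^k)$ or $(g^1,\dots,g^k,-g^1,\dots,-g^k)$ is then a pump.

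By (R2), $\psi(g,g')>0$ whenever $|\hat g-\hat g'|<c$. So any two non-zero vectors are joined by a chain of positive weight. Fix $g_\circ\neq0$, and let $\|g\|_\star$ be the supremum of the weights of chains from $g_\circ$ to $g$ with at least one link. This supremum is positive. It is finite because all these chains can be closed by one fixed chain of positive weight. It is also a supremum of absolute values of linear functions of $g$, so it defines a norm.

Appending a link gives $\|g'\|_\star\ge\|g\|_\star\psi(g,g')$. Hence the dual norm satisfies
\[
\|V(g)\|=\sup_{g'\ne0}\frac{|\ip{g'}{V(g)}|}{\|g'\|_\star}\le\frac{\ip{g}{V(g)}}{\|g\|_\star},
\]
and $V$ is steepest.
\end{proof}

\subsection{Collapse of the Margin}

Our networks have one convolutional filter $\theta$, followed by min-pooling, max-pooling and a ReLU. The input $x$ is a list of patches $x_{jk}\in\R^p$, arranged in groups of size $2p$:
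\begin{equation}\label{eq:net}
f(x;\theta)=\max\Big\{0,\ \sup_j\ \min_{k\le 2p}\ip{x_{jk}}{\theta}\Big\}.
\end{equation}

\begin{theorem}[Margin collapse]\label{thm:main}
Let $p\ge4$, let $L\ge1$, and let $V$ be a rule that is not steepest. There are a network and a single training point satisfying (A1) and (A2), a number $\alpha>0$, and a non-empty open cone $\Theta\subset\{\cL<1\}$ with the following property. From each $\theta_0\in\Theta$ there is exactly one regular trajectory, and along it
\[
\cL(\theta_t)\to0,\qquad|\theta_t|\to\infty,\qquad\gamma(\theta_t)=O(|\theta_t|^{-\alpha}).
\]
The network is the $L$-th power of \eqref{eq:net}, with countably many groups.
\end{theorem}

The proof is in Appendices~\ref{app:path}--\ref{app:flow}. It has to overcome three difficulties.
\begin{itemize}
\item The margin is a function of the direction, so different rounds of the pump must follow disjoint paths. Periodic repetition would bring them together exponentially fast. We insert short auxiliary moves that keep the rounds polynomially far apart. Since the margin decays exponentially in the number of rounds, the network can then be made Lipschitz.
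\item We do not know how $V$ acts on gradients between $g^i$ and $g^{i+1}$, so the flow could stall where two pieces meet. We join the pieces by short, steep ascents, which (R2) forces every rule to climb. The network resembles a spiral staircase whose treads slope down by more than its risers go up.
\item An open set of trajectories has to stay on ever narrower treads. We orient the risers so that any $p-1$ consecutive ones contract perturbations.
\end{itemize}

\begin{corollary}\label{cor:equiv}
For a rule $V$ in dimension $p\ge4$, the following are equivalent. In (ii)--(iv) the statement is required for all networks, datasets and trajectories satisfying (A1)--(A3), and the norm may depend on all three.
\begin{enumerate}[label=(\roman*)]
\item $V$ is steepest.
\item The soft margin for some norm is non-decreasing after $t_0$.
\item For some norm, every limit point of $\hat\theta_t$ is a positive multiple of a KKT point of the problem of minimizing $\frac12\|\theta\|^2$ subject to $y_if(x_i;\theta)\ge1$ for all $i$.
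\item $\gamma(\theta_t)$ does not tend to $0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Proposition~\ref{prop:upper} gives (i)$\Rightarrow$(ii). Theorem~3.4 of \citet{TGKV} states (iii), under (A1)--(A3), for steepest flow run at speed $\|h\|_\star$, where $h$ is the subgradient in \eqref{eq:flow}. After $t_0$, a trajectory of a steepest rule becomes such a flow under the time change $ds=(\|\dot\theta\|/\|h\|_\star)\,dt$. The new time is unbounded by Cauchy--Schwarz, since $\int\|\dot\theta\|\,dt=\infty$ and $\int\|\dot\theta\|\|h\|_\star\,dt\le\cL(\theta_{t_0})$. So (i)$\Rightarrow$(iii).

Each of (ii) and (iii) implies (iv), in the second case because KKT points are feasible. Theorem~\ref{thm:main} gives (iv)$\Rightarrow$(i).
\end{proof}

\subsection{Finite Networks, Momentum and Smoothness}

Let $m=L=y_1=1$, and let $f=f(x_1;\cdot)$ be piecewise linear. We define its \emph{complexity} as the number of different sets $\partial f(\theta)$ with $f(\theta)>0$. By Proposition~\ref{prop:upper}, a steepest rule can reduce $\gamma$ only by a constant factor, whatever the complexity.

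\begin{theorem}[Finite networks]\label{thm:finite}
Let $V$ be a rule.
\begin{enumerate}[label=(\alph*)]
\item On a network of complexity $N$, every trajectory satisfying (A3) has $\gamma(\theta_t)\ge c^N\gamma(\theta_{t_0})$ for $t\ge t_0$.
\item If $p\ge4$ and $V$ is not steepest, there are $C,\nu>0$ such that the following holds. For each $J\ge1$ there is a network \eqref{eq:net}, with $J+1$ groups and complexity at most $CJ$, on which the regular trajectory from each $\theta_0\in\Theta$ converges in direction and satisfies
\[
\lim_{t\to\infty}\gamma(\theta_t)\le Ce^{-\nu J}\gamma(\theta_0).
\]
\end{enumerate}
\end{theorem}

Part (a) also explains why the example in Theorem~\ref{thm:main} has infinitely many pieces. Next, consider the discrete algorithm with momentum,
\begin{equation}\label{eq:mom}
b_t=\beta b_{t-1}-\nabla\cL(\theta_t),\qquad\theta_{t+1}=\theta_t+\eta V(b_t),\qquad b_{-1}=0 .
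\end{equation}
At a kink it may use the gradient of any adjacent piece.

\begin{theorem}[Momentum and finite steps]\label{thm:momentum}
Let $p\ge4$ and $\beta\in[0,1)$. Let $V$ be a rule that is Lipschitz on the unit sphere and is not steepest. The network and the cone of Theorem~\ref{thm:main}, with $L=1$, can be chosen so that, for each $\theta_0\in\Theta$ and all sufficiently small $\eta>0$, the iterates \eqref{eq:mom} satisfy $\cL(\theta_t)\to0$ and $\gamma(\theta_t)=O(|\theta_t|^{-\alpha})\to0$.
\end{theorem}

Finally, kinks are unnecessary when the rule fails to be steepest for a differential reason.

\begin{definition}[Twisted rule]
A rule is \emph{twisted} if there are a subspace $E$ and a unit vector $g_*\in E$ such that:
\begin{enumerate}[label=(\roman*)]
\item near $g_*$, the restriction of $V$ to $E$ is $C^\infty$ and takes values in $E$;
\item $g\mapsto V(g)/|V(g)|$ is a local diffeomorphism of the unit sphere of $E$ at $g_*$;
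\item the $1$-form $\omega=\ip{V(g)}{dg}/\ip{V(g)}{g}$ on that sphere has $d\omega\ne0$ at $g_*$.
\end{enumerate}
\end{definition}

\begin{theorem}[Smooth networks]\label{thm:smooth}
Let $V$ be twisted and $L\ge1$. There are an $L$-homogeneous network that is $C^\infty$ on $\R^p\setminus\{0\}$, one training point, and an initialization with $\cL<1$, whose trajectory is unique and satisfies $\gamma(\theta_t)=O(|\theta_t|^{-\alpha})\to0$ for some $\alpha>0$.
\end{theorem}

These three theorems are proved in Appendices~\ref{app:finite}--\ref{app:smooth}. By Proposition~\ref{prop:upper} and Theorem~\ref{thm:smooth}, a twisted rule is not steepest.

\section{Connection to Muon, Adam and Shampoo}\label{sec:examples}

Many updates apply a scalar function to the entries or the singular values of the normalized gradient. For these there is a simple test.

\begin{lemma}\label{lem:test}
Let $V$ be a rule. Suppose that, in orthonormal coordinates on a four-dimensional subspace, $V(g)=(\phi(g_1),\dots,\phi(g_4))$ for unit vectors $g$ with non-negative entries. Suppose that $\phi$ is $C^1$ on $[0,1]$ and analytic on $(0,1)$, with $\phi(0)=0\ne\phi'(0)$. If the functions $1$, $\phi(x)/x$ and $\phi'(x)$ are linearly independent, then $V$ is twisted.
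\end{lemma}

\begin{proof}
The positive part of the sphere is connected and $V$ is analytic there. It is therefore enough to verify (ii) at one point of it and (iii) at another.

By (R2), $\phi(1)>0$. As $g\to(1,0,0,0)$, the Jacobian of $(g_i)_{i\ge2}\mapsto(\phi(g_i)/\phi(g_1))_{i\ge2}$ tends to $\phi'(0)I/\phi(1)$. This gives (ii).

For (iii), write $\omega=d\Phi/S$, where $d\Phi=\sum_i\phi(g_i)\,dg_i$ and $S=\sum_ig_i\phi(g_i)$. Then $d\omega=-dS\wedge d\Phi/S^2$. This is non-zero on the sphere exactly when the vectors $(g_i)$, $(\phi(g_i))$ and $(g_i\phi'(g_i))$ are independent. Equivalently, the $4\times3$ matrix with rows $(1,\phi(g_i)/g_i,\phi'(g_i))$ must have rank three. By the hypothesis and analyticity, some $g_1,g_2,g_3\in(0,1/2)$ give independent rows. Choose $g_4>0$ so that $|g|=1$.
\end{proof}

Consider the following maps, for matrices with at least four rows and columns, or vectors with at least four entries.
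\begin{itemize}
\item \textbf{Muon without a stability constant.} The update applies $\phi=q\circ\dots\circ q$ ($T$ times) to the singular values of $G/|G|$. We take either Muon's quintic $q(x)=3.4445x-4.7750x^3+2.0315x^5$ with $T\ge1$, or the classical cubic $q(x)=(3x-x^3)/2$ with $T\ge2$.
\item \textbf{Memoryless Adam with a relative stability constant.} Here $V(g)_i=g_i/(|g_i|+\varepsilon|g|)$ with $\varepsilon>0$, so $\phi(x)=x/(x+\varepsilon)$.
\item \textbf{Memoryless Shampoo with relative damping.} Here
\[
V(G)=(GG^\top+\varepsilon|G|^2I)^{-1/4}\,G\,(G^\top G+\varepsilon|G|^2I)^{-1/4}
\]
with $\varepsilon>0$, so $\phi(x)=x/\sqrt{x^2+\varepsilon}$.
\end{itemize}

\begin{corollary}
After division by a constant, each of these maps is a twisted rule that is Lipschitz on the sphere. Theorems~\ref{thm:main}, \ref{thm:finite}, \ref{thm:momentum} and~\ref{thm:smooth} therefore apply to them, for all the stated values of $T$ and $\varepsilon$.
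\end{corollary}

\begin{proof}
Each map is Lipschitz on the sphere and satisfies (R1). In each case $\phi>0$ on $(0,1]$: the cubic preserves $(0,1]$, and the quintic has no positive root since $4.7750^2<4\cdot3.4445\cdot2.0315$. So (R2) follows by compactness.

We apply Lemma~\ref{lem:test} to four coordinates or four diagonal entries. For Adam, $\phi'=\varepsilon(\phi/x)^2$, and for Shampoo, $\phi'=\varepsilon(\phi/x)^3$. Since $\phi/x$ is not constant, this gives independence.

For Muon, induction on $T$ shows that $\phi$ has a positive coefficient of $x$ and a negative coefficient of $x^3$. Its degree $d$ exceeds $3$. A relation $s_0+s_1\phi/x+s_2\phi'=0$ thus forces $s_1+3s_2=s_1+ds_2=0$, so it is trivial.
\end{proof}

Proposition~\ref{prop:upper} shows what a more accurate approximation buys: it forces the exponent $\alpha$ to be small. It cannot make the worst-case exponent zero. An \emph{absolute} stability constant violates (R1) and leads to the different regime studied by \citet{WMZ26}.

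\section{Conclusion}

In dimension at least four, the steepest descent algorithms are exactly the rules that keep a positive margin on all homogeneous networks. Every other rule can lose margin at a polynomial rate in the parameter norm.

This is a worst-case statement, and the training point is designed for the rule. It leaves several questions. (a) How large can the drop be for a fully connected ReLU network, as a function of its size and the number of examples? (b) What is the largest exponent $\alpha$ for a given rule, such as five-step Muon? (c) Does Theorem~\ref{thm:main} hold for $p=3$? Theorem~\ref{thm:smooth} covers only twisted rules in that dimension.

\appendix

\section{Proof Details}

In the constructions of Appendices~\ref{app:path}--\ref{app:mom}, $p\ge4$ and $V$ is a rule that is not steepest. We fix parameters in the order
\[
\epsilon,\quad\sigma,\quad\lambda,\quad\kappa,\quad M,\quad r,\quad K,\quad\eta .
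\]
The letter $C$ and the symbols $O,\gtrsim,\asymp$ hide constants that depend only on $V$ and on parameters already fixed. They never depend on the indices $i,j,J$.

\subsection{A Reference Path}\label{app:path}

\begin{lemma}\label{lem:path}
There are $\epsilon>0$, unit vectors $g_j$, numbers $\tau_j\in[\epsilon,2/\epsilon]$ and points
\[
z_{j+1}=z_j+\tau_j|z_j|v_j,\qquad v_j=V(g_j),\qquad j\ge0,
\]
with $|z_0|=1$ and the properties below. We write $u_j=\hat z_j$. We let $A_j$ be the spherical arc from $u_j$ to $u_{j+1}$, and $A_j^+\supset A_j$ the arc from $u_j$ to $\hat v_j$. For some $c_1,\nu>0$:
\begin{enumerate}[label=(P\arabic*)]
\item $\ip{g_j}{u}\ge c_1$ on $A_j^+$, and $|u_j+tv_j|\ge c_1$ for $t\ge0$. The norms $|z_j|$ grow at least exponentially.
\item $\prod_{i<j}\ip{g_i}{u_{i+1}}/\ip{g_i}{u_i}\le Ce^{-\nu j}$.
\item $|\det(u_j,v_j,\dots,v_{j+p-2})|\gtrsim1$.
\item $\dist(A_i,A_j^+)\gtrsim(i+1)^{-2}$ for all $j\ge i+2$.
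\end{enumerate}
\end{lemma}

\begin{proof}
Let $g^1,\dots,g^k$ be a pump, and put $v^i=V(g^i)$.

\emph{Step 1: the gradients.} For each $i$, the vectors $V(g)$ with $\ip{g}{v^i}>0$ span $\R^p$. To see this, take any unit vector $h$. One of $\pm h$ is at distance less than $c$ from a unit vector $g$ with $\ip{g}{v^i}>0$, and then $\ip{h}{V(g)}\ne0$ by (R2). So we can choose a set $B_i$ of $p$ unit vectors $g$ with $\ip{g}{v^i}>0$ whose images under $V$ form a basis. We call its elements \emph{helpers}.

The sequence $(g_j)$ runs cyclically through $g^1,\dots,g^k$, with helpers from $B_i$ inserted after each $g^i$. We arrange that \emph{any $p$ consecutive $v_j$ form a basis}, as follows. After $g^i$, append helpers one at a time, each with image outside the span of the preceding $p-1$ images (or of all preceding images, if there are fewer). The first $p$ helpers exhaust $B_i$, and further helpers repeat them cyclically. After $p,p+1,\dots,2p-1$ helpers, the span of the last $p-1$ images thus runs through all coordinate hyperplanes of the basis $V(B_i)$. One of them omits $v^{i+1}$. We stop there and append $g^{i+1}$.

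A round of the pump has at most $2pk$ terms, and all $g_j$ lie in a finite set.

\emph{Step 2: (P1) and (P2).} Start at $z_0=v^k$. Let $I_j=[\epsilon,2\epsilon]$ if $g_j$ is a helper, and $I_j=[1/\epsilon,2/\epsilon]$ otherwise. Consider any choice of $\tau_j\in I_j$.

After the move for $g^i$, and during the helper moves that follow, the direction is $\hat v^i+O(\epsilon)$. So for small $\epsilon$ we have $\ip{g_j}{u_j}\ge c_1$, for some $c_1\in(0,c]$. This gives $\ip{g_j}{u_j+tv_j}\ge c_1(1+t)$, and the first two claims of (P1) follow.

Over one round, the product in (P2) is $\rho+O(\epsilon)$. The norm $|z_j|$ is multiplied by at least $((c/\epsilon-1)(1-2\epsilon)^{2p})^k$. We fix $\epsilon$ so that the first factor is at most $(1+\rho)/2$ and the second is at least $2$. This proves (P1) and (P2). It also gives $|z_{j+1}|\asymp|z_j|$.

\emph{Step 3: (P3).} The function $\tau\mapsto\det(u_j+\tau v_j,v_{j+1},\dots,v_{j+p-1})$ is affine. Its slope belongs to a finite set of non-zero numbers. So its absolute value is $\gtrsim1$ throughout the first third or throughout the last third of $I_j$. Given $z_0,\dots,z_j$, draw $\tau_j$ uniformly from such a third. Every outcome satisfies (P3) for $j\ge1$.

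\emph{Step 4: avoiding subspaces.} Let $\cF_j$ denote the history $z_0,\dots,z_j$. Let $j\ge3$, and let $S\ni v_j$ be a subspace of dimension at most three that is determined by $\cF_{j-3}$. We claim that
\begin{equation}\label{eq:anti}
\Pr[\dist(u_j,S)<s\mid\cF_{j-3}]\le Cs\qquad\text{for all }s>0.
\end{equation}
The space $\spn(v_{j-3},\dots,v_j)$ is four-dimensional, so it contains a unit vector $h\perp S$. Since $h\perp v_j$, one of the numbers $|\ip{h}{v_{j-l}}|$, $l=1,2,3$, is $\gtrsim1$. Write $z_j=z_{j-3}+|z_{j-3}|\sum_{l=1}^3t_lv_{j-l}$. Given $\cF_{j-3}$, the vector $(t_1,t_2,t_3)$ has a bounded density on a bounded box. The event in \eqref{eq:anti} implies $|\ip{h}{z_j}|\le Cs|z_{j-3}|$, which confines this vector to a slab of width $O(s)$. This proves the claim.

Put $S_{ij}=\spn(z_i,v_i,v_j)$. For $j\ge3$, let $E_j$ be the event that
\[
\dist(u_j,S_{ij})<\sigma(i+1)^{-2}\ \text{ for some }i\le j-3,
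\quad\text{or}\quad
\dist(u_j,\spn(v_j,v_l))<\sigma\ \text{ for some }l\ge0 .
\]
Let $E_0,E_1,E_2$ be empty. The $v_l$ take finitely many values, and $\sum_i(i+1)^{-2}<\infty$. So by \eqref{eq:anti} we can fix $\sigma$ with $\Pr[E_{j+3}\mid\cF_{j}]\le4^{-4}$ for every $j$ and every history.

We now choose the $\tau_j$ one at a time, maintaining
\[
\Pr[E_{j+l}\mid\cF_j]\le4^{-l-1},\qquad l=0,1,2,3 .
\]
This holds for $j=0$, and it always holds for $l=3$. Suppose it holds at $j$. For each $l=1,2,3$, Markov's inequality shows that $\Pr[E_{j+l}\mid\cF_{j+1}]>4^{-l}$ with probability at most $1/4$. Some $\tau_j$ avoids all three events and so maintains the bounds. Since $E_j$ is determined by $\cF_j$, the bound for $l=0$ says that no $E_j$ occurs.

\emph{Step 5: (P4).} Let $i\ge3$ and $j\ge i+2$. Then $\dist(u_j,S_{ij})\gtrsim(i+1)^{-2}$. For $j\ge i+3$ this is Step~4. For $j=i+2$ it follows from (P3), because $z_{i+2}\in S_{ij}+\tau_{i+1}|z_{i+1}|v_{i+1}$.

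Since $E_i$ does not occur, $A_i$ is at distance at least some constant $\sigma'>0$ from $\spn(v_i,v_j)$, and hence from $\hat v_j$. This handles the points of $A_j^+$ within $\sigma'/2$ of $\hat v_j$. Any other point of $A_j^+$ is the direction of $u_j+tv_j$ with $t\le C$. Its distance from $S_{ij}\supset A_i$ is therefore $\gtrsim\dist(u_j,S_{ij})$.

Finally, discard the first three moves, renumber, and rescale so that $|z_0|=1$.
\end{proof}

We next choose the hyperplanes on which the flow will change direction. For $\lambda\in[0,1]$, define $n_j$ by
\begin{equation}\label{eq:normal}
\ip{n_j}{u_j}=-\tau_j,\qquad\ip{n_j}{v_j}=1,\qquad\ip{n_j}{v_{j+1}}=\lambda,\qquad\ip{n_j}{v_{j+l}}=0\quad(2\le l\le p-2).
\end{equation}
By (P3), $1\le|n_j|\le C$ uniformly in $\lambda$. The map $P_j\theta=\theta-\ip{n_j}{\theta}v_j$ is the projection onto $n_j^\perp$ along $v_j$, and $P_jz_j=z_{j+1}$. The next lemma uses the idea of deadbeat control.

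\begin{lemma}\label{lem:track}
There are $\lambda,s_*,C_*>0$ with the following property. Let $s\le s_*$, and let unit vectors $q_0,\dots,q_J$ satisfy
\[
|q_0-u_0|\le s,\qquad\big|q_{j+1}-\widehat{P_jq_j}\big|\le s(j+1)^{-2}\quad(j<J).
\]
Then $|q_J-u_J|\le C_*s(J+1)^{-2}$.
\end{lemma}

\begin{proof}
Let $Q_j=P_{j+p-2}\cdots P_j$. When $\lambda=0$ and $0\le l\le p-2$, the vector $v_{j+l}$ is fixed by $P_j,\dots,P_{j+l-1}$ and annihilated by $P_{j+l}$. By (P3), the range of $Q_j$ is then $\R z_{j+p-1}$. The maps $P_j$ are uniformly Lipschitz in $\lambda$, and $Q_ju_j$ does not depend on $\lambda$. So in general
\[
Q_j(u_j+e)=(1+O(|e|))\,\frac{z_{j+p-1}}{|z_j|}+O(\lambda|e|),
\]
where the first error term is a scalar. Fix $\lambda>0$ so small that the direction of this vector is within $|e|/2$ of $u_{j+p-1}$ for all small $e$.

The maps $q\mapsto\widehat{P_jq}$ are uniformly Lipschitz near $u_j$. Put $e_j=|q_j-u_j|$. As long as these errors stay below a small constant,
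\[
e_{j+1}\le Ce_j+s(j+1)^{-2},\qquad e_{j+p-1}\le\tfrac12e_j+Cs(j+1)^{-2}.
\]
Iterating gives
\[
e_j\le Cs\sum_{i\le j}2^{-(j-i)/(p-1)}(i+1)^{-2}\le C_*s(j+1)^{-2}.
\]
For small $s_*$, this bound keeps the errors below the required constant.
\end{proof}

\subsection{The Staircase Network}\label{app:net}

Let $r_j=r(j+1)^{-2}$, where $Mr\le1$. Define linear forms
\[
\ell_j(\theta)=a_j\ip{g_j}{\theta},\qquad w_j(\theta)=\ell_j(\theta)+Ka_j\ip{n_j}{\theta}.
\]
The numbers $a_j>0$ are determined by $a_0=1$ and $\ell_{j+1}(u_{j+1})=(1+Mr_j)\ell_j(u_{j+1})$. By (P1), (P2) and $\sum_jMr_j<2$,
\begin{equation}\label{eq:a}
c_1\le a_{j+1}/a_j\le2/c_1,\qquad a_j\le Ce^{-\nu j}.
\end{equation}

Complete $u_j,u_{j+1}$ to a basis by an orthonormal basis of their orthogonal complement. If $\theta$ has coordinates $\zeta_1,\dots,\zeta_p$ in this basis, put
\[
d_j(\theta)=\max\{-\zeta_1,-\zeta_2,\pm\zeta_3,\dots,\pm\zeta_p\}.
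\]
By (P3) these bases are uniformly well conditioned, so $d_j(u)\asymp\dist(u,A_j)$ for unit vectors $u$. Define
\[
f_j=\min\{\ell_j,\ w_{j-1},\ 2\ell_j-a_jd_j/r_j\},\qquad f=\sup\{0,f_0,f_1,\dots\},
\]
omitting $w_{j-1}$ when $j=0$. Each $f_j$ is a minimum of at most $2p$ linear forms, so $f$ has the form \eqref{eq:net}. We give the training point the label $+1$, so that $\cL=e^{-f}$.

\begin{lemma}\label{lem:net}
We can fix $\kappa,M,r>0$ so that the following holds for every $K\ge1$. Let $U_j$ be the open cone $\{\theta\neq0:\dist(\hat\theta,A_j)<\kappa r_j\}$.
\begin{enumerate}[label=(\alph*)]
\item On $U_j\cap U_{j+1}$, we have $a_jr_j|\theta|\le\ell_{j+1}(\theta)-\ell_j(\theta)\le Ca_jr_j|\theta|$.
\item On the \emph{tread} $\{\theta\in U_j:\ w_{j-1}(\theta)\ge\ell_j(\theta),\ \ip{n_j}{\theta}\le0\}$, we have $f=\ell_j>0$.
\item On the \emph{riser} $\{\theta\in U_j\cap U_{j+1}:\ \ip{n_j}{\theta}\ge0,\ w_j(\theta)\le\ell_{j+1}(\theta)\}$, we have $f=w_j>0$.
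\item $f$ is Lipschitz and admits a chain rule.
\end{enumerate}
\end{lemma}

\begin{proof}
By homogeneity we work with unit vectors in (a)--(c). If $f_j(u)\ge0$, then $d_j(u)\le2r_j$. So $u$ belongs to
\[
D_j=\{u:\dist(u,A_j)\le C_0r_j\},
\]
for a constant $C_0\ge1$. Fix $\kappa\le1$ so small that $d_j(u)/r_j<c_1/2\le\ip{g_j}{u}$ on $U_j$ whenever $r\le1$. Then $\ell_j>0$ and $f_j=\min\{\ell_j,w_{j-1}\}$ on $U_j$.

For small $r$, (P4) gives
\begin{equation}\label{eq:disj}
D_i\cap D_j=\emptyset\qquad\text{when }|i-j|\ge2 .
\end{equation}
The arcs $A_j$ and $A_{j+1}^+$ lie in the planes $\spn(u_{j+1},v_j)$ and $\spn(u_{j+1},v_{j+1})$. By (P3), these planes meet along $\R u_{j+1}$ at an angle bounded below. So each point of $D_j\cap D_{j+1}$ is within $C_1r_j$ of $\pm u_{j+1}$, where $C_1$ does not depend on $M$ or $r$. For small $r$, (P1) excludes the minus sign. At such a point,
\[
\big|\ell_{j+1}(u)-\ell_j(u)-Mr_j\ell_j(u_{j+1})\big|\le(1+2/c_1)C_1a_jr_j .
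\]
Since $c_1a_j\le\ell_j(u_{j+1})\le a_j$, we can fix $M$ so that the inequalities in (a) hold on all of $D_j\cap D_{j+1}$. We then fix a sufficiently small $r\le1/M$.

On the tread, $f_j=\ell_j$ and $f_{j+1}\le w_j\le\ell_j$. Wherever $f_{j-1}\ge0$, the point lies in $D_{j-1}\cap D_j$, so $f_{j-1}\le\ell_{j-1}\le\ell_j$. All other $f_i$ are negative by \eqref{eq:disj}. This proves (b). On the riser, $f_{j+1}=w_j\ge\ell_j\ge f_j$, and all other $f_i$ are negative. This proves (c).

For (d), write $f_j^+=\max\{f_j,0\}$ and $f_{-1}^+=0$. By \eqref{eq:disj},
\[
f=\sum_{j\ge0}(f_j^+-f_{j-1}^+)^+ .
\]
The $j$-th term is piecewise linear, with Lipschitz constant $O(a_j(K+1/r_j))$. These constants are summable by \eqref{eq:a}. So $f$ is Lipschitz, and it differs from its $J$-th partial sum $f^J$ by a $\delta_J$-Lipschitz function, where $\delta_J\to0$.

Every $h\in\partial f(\theta)$ is within $\delta_J$ of $\partial f^J(\theta)$. Along a locally absolutely continuous curve, the chain rule for $f^J$ therefore gives
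\[
\Big|\frac{d}{dt}f(\theta_t)-\ip{h}{\dot\theta_t}\Big|\le2\delta_J|\dot\theta_t|
\]
for almost every $t$, all $J$ and all $h\in\partial f(\theta_t)$. Let $J\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:flow}

It suffices to treat $L=1$. The function $f^L$ also satisfies (A1), and its gradients have the same directions wherever $f>0$.

For $K'>0$ and any vector $\xi$, (R2) and $|n_j|\ge1$ give
\begin{equation}\label{eq:climb}
\ip{n_j}{V(K'n_j+\xi)}\ge\frac{c|K'n_j+\xi|-|\xi|}{K'}\ge c-\frac{2|\xi|}{K'}.
\end{equation}
The velocity inside tread $j$ is $v_j$. Inside riser $j$ it is $v_j'=V(Kn_j+g_j)$. The linear form
\[
\Delta_j=\frac{w_j-\ell_{j+1}}{Ka_j}
\]
has gradient $n_j+O(1/K)$. So for large $K$, \eqref{eq:normal} and \eqref{eq:climb} yield
\begin{equation}\label{eq:trans}
\ip{n_j}{v_j}=1,\qquad\ip{n_j}{v_j'}\ge c/2,\qquad\Delta_j(v_j')\ge c/4,\qquad\Delta_j(v_{j+1})\ge\lambda/2 .
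\end{equation}

Let $\Theta=\{\theta\neq0:|\hat\theta-u_0|<r/K\}$. We show by induction that a trajectory from $\Theta$ passes through tread $0$, riser $0$, tread $1$, and so on. Let $\theta^j$ be the point at which it enters tread $j$, with $\theta^0=\theta_0$, and let $q_j$ be the direction of $\theta^j$. The induction hypothesis is that $q_0,\dots,q_j$ satisfy the assumptions of Lemma~\ref{lem:track} with $s=C_2r/K$. The constant $C_2\ge1$ is specified below. For large $K$ the lemma gives $|q_j-u_j|=O(r_j/K)$.

\emph{The tread.} By \eqref{eq:normal}, $\ip{n_j}{q_j}\le-\epsilon/2$. So the ray from $\theta^j$ along $v_j$ meets $n_j^\perp$ at $P_j\theta^j$. By (P1), the directions on this segment are within $O(r_j/K)$ of $A_j$, and the last one is within $O(r_j/K)$ of $u_{j+1}$. If $j\ge1$, the form $\Delta_{j-1}$ starts at zero and increases by \eqref{eq:trans}. Hence, for large $K$, the segment lies in tread $j$ and solves \eqref{eq:flow}.

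\emph{The riser.} From $P_j\theta^j$ we continue along $v_j'$, so $\ip{n_j}{\theta}$ becomes positive. By Lemma~\ref{lem:net}(a), $\Delta_j$ starts at a negative value of size $O(r_j|P_j\theta^j|/K)$. By \eqref{eq:trans}, it reaches zero within time $O(r_j|P_j\theta^j|/K)$. We call this point $\theta^{j+1}$.

During that time the direction moves by at most $C_2r_j/(2K)$, where $C_2$ depends only on $c$ and the constant in Lemma~\ref{lem:net}(a). For large $K$ the segment thus stays in $U_j\cap U_{j+1}$, lies in riser $j$, and solves \eqref{eq:flow}. This completes the induction. All the requirements on $K$ were independent of $j$.

\emph{Uniqueness.} Near each point of this curve, $f$ is either linear or has two linear pieces separated by a hyperplane. In the second case, \eqref{eq:trans} shows that both velocities cross the hyperplane in the same sense. A regular trajectory has one of these velocities at almost every time. It therefore crosses at once and coincides with our curve.

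\emph{The margin.} The estimates above give
\[
\frac{|\theta^{j+1}|}{|\theta^j|}=\big(1+O(r_j/K)\big)\frac{|z_{j+1}|}{|z_j|}.
\]
The errors are summable, so $|\theta_t|\asymp|\theta_0||z_j|$ on tread $j$ and riser $j$. In particular $|\theta_t|\to\infty$. The speed is at most $1$, so the curve is defined for all $t\ge0$.

On the same pieces, $\gamma(\theta_t)\le Ca_j\le Ce^{-\nu j}$, while $|z_j|\le(1+2/\epsilon)^j$. Hence $\gamma(\theta_t)=O(|\theta_t|^{-\alpha})$ with $\alpha=\nu/\log(1+2/\epsilon)$. Finally, $f>0$ on $\Theta$, so (A3) holds and $\cL(\theta_t)\to0$ by Proposition~\ref{prop:upper}. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

(a) Let $s(\theta)$ be the least Euclidean norm of an element of $\partial f(\theta)$. It takes at most $N$ values on $\{f>0\}$. Euler's identity gives $\gamma\le s$, and (R2) gives $\dot f\ge cs$. Therefore
\[
\frac{d}{dt}\log\gamma\ge\frac{1}{|\theta|}\Big(\frac{cs}{\gamma}-1\Big)\qquad\text{for almost every }t\ge t_0 .
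\]
So $\log\gamma$ can have a negative derivative only while it lies in the union $Z$ of the intervals $[\log(cs),\log s]$ over the possible values of $s$. It follows that $\int_0^{\log\gamma(\theta_t)}\mathbf 1_{\R\setminus Z}$ is non-decreasing in $t$. Hence $\log\gamma$ drops by at most the measure of $Z$, which is at most $N\log(1/c)$.

(b) Keep only $f_0,\dots,f_J$. In the definitions of $d_J$, $D_J$ and $U_J$, replace $u_{J+1}$ by $\hat v_J$ and $A_J$ by $A_J^+$. Properties (P1) and (P4) were stated for these longer arcs. So Lemma~\ref{lem:net} holds with constants independent of $J$, and tread $J$ no longer carries the condition $\ip{n_J}{\theta}\le0$.

The trajectory reaches tread $J$ as before. It then moves along $v_J$ forever, since by (P1) its direction stays within $O(r_J/K)$ of $A_J^+$. Its direction converges to $\hat v_J$, and its margin converges to $\ell_J(\hat v_J)\le Ce^{-\nu J}$. The initial margin is at least $c_1/2$.

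By \eqref{eq:disj}, near any point with $f>0$ we have $f=\max\{f_j,f_{j+1}\}$ for some $j<J$. There $\partial f$ is the convex hull of a subset of at most $4p$ vectors determined by $j$. So the complexity is at most $2^{4p}J$. \qed

\subsection{Proof of Theorem~\ref{thm:momentum}}\label{app:mom}

We repeat the induction of Appendix~\ref{app:flow}, now allowing constants to depend on $\beta$. The point $\theta^j$ is the first iterate that uses the gradient of $\ell_j$. The bound $|\theta^j|\asymp|\theta_0||z_j|$ is part of the induction.

By (P1), $\inf_jr_j|z_j|>0$. Once $K$ and $\theta_0$ are fixed, we can therefore take $\eta$ so small that
\begin{equation}\label{eq:eta}
\eta\log K\ \text{ is an arbitrarily small fraction of }\ r_j|\theta^j|/K,\ \text{ uniformly in }j.
\end{equation}
If $\beta=0$, the steps are exactly $\eta v_j$ or $\eta v_j'$. The only new error is then an overshoot of $O(\eta)$ at each hyperplane, which \eqref{eq:eta} absorbs. So let $\beta>0$.

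Put $\mu_t=e^{f(\theta_t)}b_t$ and $\bar\beta=(1+\beta)/2$. Then $V(b_t)=V(\mu_t)$, and
\[
\mu_t=\beta_t\mu_{t-1}+\nabla f(\theta_t),\qquad\beta_t=\beta e^{f(\theta_t)-f(\theta_{t-1})}\in[\beta/2,\bar\beta].
\]
The inclusion holds for small $\eta$ because $f$ is Lipschitz. For $j\ge1$ we add to the induction hypothesis that, at the last step of riser $j-1$,
\begin{equation}\label{eq:buffer}
\mu_t=a_{j-1}(K_tn_{j-1}+\xi_t),\qquad K\le K_t\le\frac{K}{1-\bar\beta},\qquad|\xi_t|\le C_3:=\frac{2}{1-\bar\beta}.
\end{equation}

\emph{The tread.} We must check that the decaying momentum does not push the iterates back onto the previous riser. While the gradient is $a_jg_j$, the representation $\mu_t=a_{j-1}(K_tn_{j-1}+\xi_t)$ persists, with $K_t=\beta_tK_{t-1}$ and $|\xi_t|\le C_4$. Here $C_4$ does not depend on $K$.

Let $K_*=4C_4/c$. For large $K$, the inequality $K_t\ge K_*$ holds for a number of steps $\asymp\log K$. By \eqref{eq:climb}, each of these steps increases $\Delta_{j-1}$ by at least $c\eta/4$.

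At the first step with $K_t<K_*$, we have $|\mu_t|\le Ca_j$. After $l\ge1$ further steps, $\mu_t/a_j=s_tg_j+O(\bar\beta^l)$ with $s_t\ge1$. As $V$ is bounded and Lipschitz on the sphere, $V(\mu_t)=v_j+O(\bar\beta^l)$. So the displacement in this second stage is always a non-negative multiple of $v_j$ plus $O(\eta)$, with a constant independent of $K$. Since $\Delta_{j-1}(v_j)>0$, the gain of order $\eta\log K$ in the first stage keeps $\Delta_{j-1}$ positive if $K$ is large. For $j=0$ there is nothing to check, because $V(\mu_t)=v_0$ throughout the tread.

The iterates thus stay within $O(\eta\log K)$ of the ray $\theta^j+\R_+v_j$. By \eqref{eq:eta} they remain in the tread until they reach $n_j^\perp$. The first iterate after the tread steps is $P_j\theta^j+O(\eta\log K)$, and it satisfies $0\le\ip{n_j}{\theta}\le C\eta$. By Lemma~\ref{lem:net}(a) and \eqref{eq:eta}, it has $w_j<\ell_{j+1}$, so it lies in riser $j$.

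The tread takes $\gtrsim|\theta_0|/\eta$ steps. So for small $\eta$ we have $|\mu_t|\le C_3a_j$ at its last step.

\emph{The riser.} Now $\mu_t=a_j(K_tn_j+\xi_t)$, with $K_t=\beta_tK_{t-1}+K$ and $\xi_t=\beta_t\xi_{t-1}+g_j$. These recursions start from $0$ and from a vector of norm at most $C_3$, respectively. Hence the bounds in \eqref{eq:buffer} hold at every step of the riser. By \eqref{eq:climb}, each step increases $\ip{n_j}{\theta}$, and increases $\Delta_j$ by at least $c\eta/4$. So the riser is crossed as in Appendix~\ref{app:flow}, with a bounded number of extra steps.

By \eqref{eq:eta}, the new errors in direction add up to at most $C_2r_j/(2K)$. Lemma~\ref{lem:track} therefore applies with the same $s$, and the induction closes.

The bound on the margin follows as before. Also, (R2) gives $\ell_{j+1}(z_{j+1})\ge\ell_j(z_{j+1})\ge(1+c\epsilon)\ell_j(z_j)$. So $f(\theta_t)\gtrsim|\theta_0|\ell_j(z_j)\to\infty$, and $\cL(\theta_t)\to0$. \qed

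\subsection{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}

Take orthonormal coordinates whose first axis points along $V(g_*)$. Write $\theta=\theta_1(1,z)$ on $\{\theta_1>0\}$. Then $E=\R\times E'$ for a subspace $E'\subset\R^{p-1}$.

For small $y\in E'$, let $W(y)=(W_1(y),W_\perp(y))\in E$ be the unit vector near $g_*$ for which $V(W(y))$ is a positive multiple of $(1,y)$. It depends smoothly on $y$. For small $z,y\in E'$, put
\[
\xi(z,y)=\frac{W_\perp(y)}{\ip{W(y)}{(1,z)}} .
\]
The product rule gives
\[
\ip{\xi(z,z)}{dz}=d\log\ip{W(z)}{(1,z)}-W^*\omega .
\]
So the exterior derivative of the left-hand side is non-zero at $0$. By Stokes' theorem, this form has a negative integral around a suitably oriented circle, of small radius $R$ and center $0$, in some plane of $E'$. Take that plane as the first two coordinates of $z$, with the circle oriented counterclockwise.

For $\varphi\ge\varphi_0$, define
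\[
\zeta(\varphi)=(R+1/\varphi)(\cos\varphi,\sin\varphi,0,\dots,0),\qquad
\xi_\varphi=\xi\big(\zeta(\varphi),\zeta(\varphi)+\epsilon\zeta'(\varphi)\big),
\]
and let $\Gamma(\varphi)=\int_{\varphi_0}^\varphi\ip{\xi_s}{\zeta'(s)}\,ds$. For small $\epsilon>0$ and large $\varphi_0$, the increment of $\Gamma$ over each turn is close to the integral around the circle. Hence $\Gamma(\varphi)\le C-\nu\varphi$ for some $\nu>0$.

Let $\chi\ge0$ be a smooth function on $\R^{p-1}$ that is supported in the unit ball and equals $1$ near $0$. Let $\chi_0\ge0$ be smooth, equal to $0$ below $\varphi_0+1$ and to $1$ above $\varphi_0+2$. Define
\[
H(z)=\sum_{\varphi}\chi_0(\varphi)\,\chi\big(\varphi^2(z-\zeta(\varphi))\big)\exp\Big(L\Gamma(\varphi)+L\ip{\xi_\varphi}{z-\zeta(\varphi)}\Big).
\]
The sum is over the $\varphi\ge\varphi_0$ that are congruent modulo $2\pi$ to the polar angle of $(z_1,z_2)$.

For large $\varphi_0$, all terms vanish near $\{z_1=z_2=0\}$ and outside a bounded set. At most one term is non-zero at any point, because consecutive turns are $2\pi/(\varphi(\varphi+2\pi))>2\varphi^{-2}$ apart. Each derivative of the term indexed by $\varphi$ is bounded by a polynomial in $\varphi$ times $e^{-L\nu\varphi}$. So $H$ is $C^\infty$ and has compact support.

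Put $f(\theta)=\theta_1^LH(z)$ for $\theta_1>0$, and $f=0$ otherwise. This function is $L$-homogeneous and $C^\infty$ away from the origin. We use the label $+1$.

Let $\varphi>\varphi_0+2$. At $z=\zeta(\varphi)$ the cutoffs are locally equal to $1$, and
\[
\tfrac1L\nabla\log H=\xi_\varphi+\big(\Gamma'(\varphi)-\ip{\xi_\varphi}{\zeta'(\varphi)}\big)\nabla\varphi=\xi_\varphi .
\]
So $\nabla f$ is a positive multiple of $(1-\ip{\xi_\varphi}{\zeta},\xi_\varphi)$, which is a positive multiple of $W(\zeta+\epsilon\zeta')$. Therefore $V(\nabla f)$ points along $(1,\zeta+\epsilon\zeta')$. This is the tangent direction of the curve
\[
\theta(\varphi)=e^{\varphi/\epsilon}\,(1,\zeta(\varphi)),
\]
which is thus a trajectory after a change of time. We start it at $\varphi_0+3$, where $f>0$.

Near this curve $f$ does not depend on the coordinates orthogonal to $E$. So $\nabla f\in E$ there, the field $V(\nabla f)$ is smooth, and the trajectory is unique. Finally, along it
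\[
\gamma\le H(\zeta(\varphi))=e^{L\Gamma(\varphi)}=O(|\theta|^{-L\nu\epsilon}).
\]
This proves the theorem with $\alpha=L\nu\epsilon$. \qed

\end{document}
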